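# Identification of MIMO state-space models with unmeasured scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Linear parameter-varying (LPV) models are normally identified from data that include the scheduling signal. This paper shows that, for systems with many channels, that signal need not be measured. The $p\times d$ system matrix moves in an unknown $r$-dimensional space whose nonzero elements have stable rank at least $\kappa$. The state is measured, the input is white Gaussian, the system is uniformly stable and reachable, and the record is persistently exciting with bounded leverage. We prove that, with high probability, one nuclear norm program returns the matrix in force at every instant. Recovery is exact without noise and stable under small bounded noise. Up to factors polynomial in the conditioning constants and in the logarithm of the record length $N$, it suffices that $\kappa\ge r$ and $N\ge r^2pd/\kappa$ if the schedule is independent of the input or switches by any rule among at most $d$ submodels. If it varies freely, for instance as an unknown function of the state, then $\kappa\ge r^4$ and $N\ge r^5pd/\kappa$ suffice. For input-independent schedules, no method can improve the linear dependence of $\kappa$ on $r$ in general.**

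## I. Introduction

The matrices of a time-varying linear system can jump among finitely many values, as in a switched model, or range over a continuum, as in an LPV model. If the signal that selects them is recorded, and so is the state, identification is a least squares problem. If that signal is hidden, the two model classes have fared very differently.

For switched models, one looks for groups of samples that obey the same equation, algebraically [2] or by sparse optimization [3]. The general fitting problem is NP-hard [4]. Bako, Le, Lauer and Bloch [1] argued that the equations of a MIMO model with measured state should be treated jointly. They proved that a sum-of-norms program recovers a submodel that dominates the record. Recently, Cao, Qi and Wang [5] recovered all modes of a finite mixture of regressions in polynomial time, given independent Gaussian regressors, labels independent of them, and a lower bound on the mode frequencies. All these results rely on the same matrix occurring many times.

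In an LPV model, no matrix need occur twice. The usual theory therefore takes the scheduling as measured [6], or else a parametrized scheduling map is fitted by nonconvex training [7]. We know of no earlier guarantee of exact recovery by a convex program for a continuous, unmeasured and otherwise unmodeled schedule.

In this paper we give one, for systems with measured state and white Gaussian input that are uniformly stable, reachable and sufficiently excited. The idea is to push the joint treatment of [1] further. A single sample carries $p$ equations, which can be enough to pay for its own $r$ scheduling values and still say something about the model. This happens when every combination of the underlying matrices acts on many channels, as measured by the stable rank. We then recover each matrix although it is seen through only one matrix-vector product. The schedule may depend on the state and needs no dwell time. For switched models, one convex program finds all submodels at once, and none has to dominate.

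Several ingredients have precedents. Convex programs with one parameter per sample appear in [8], [9], with penalties that favor nearby samples sharing a model. Nuclear norm minimization [10] has been used to identify time-invariant models with unknown input [11]. The shared basis model is studied by Modi et al. [12], with a nonconvex estimator and a whole trajectory for each matrix. Closest in form is low-rank recovery from column-wise measurements, where convex estimators with approximate guarantees [13] and convergent iterative methods [14] are known. There the measurement vectors are Gaussian and independent of each other and of the unknown. Here all $p$ measurements of a column share one regressor, which the unknown system itself generates. The benefit of a large stable rank was observed for mismatched regression data in [15].

Section II states the problem. Section II-A gives the method and a deterministic recovery condition, Section II-B constructs the main tool, and Section II-C proves the recovery theorem. Section II-D covers implementation. Section III gives an example and a lower bound, and Section IV concludes.

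## II. LPV state-space model identification

Consider the system
$$
x(t+1)=A_tx(t)+B_tu(t)+w(t),\qquad y(t)=C_tx(t)+D_tu(t)+w_y(t),
$$
with $n$ states, $n_u$ inputs and $n_y$ outputs. Put $p=n+n_y$, $d=n+n_u$, and
$$
M_t=\begin{bmatrix}A_t&B_t\\C_t&D_t\end{bmatrix},\quad
z_t=\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix},\quad
\varphi_t=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\quad
e_t=\begin{bmatrix}w(t)\\w_y(t)\end{bmatrix},
$$
so that
$$
z_t=M_t\varphi_t+e_t. \tag{1}
$$
The problem is to recover $M_0,\dots,M_{N-1}$ from $\{\varphi_t,z_t\}_{t=0}^{N-1}$.

The matrices lie in an unknown subspace $\mathcal M\subset\mathbb R^{p\times d}$ of unknown dimension $r$. Fix a basis $U_1,\dots,U_r$, orthonormal for the Frobenius inner product, and write $U(a)=\sum_ja_jU_j$. Then $M_t=U(\theta_t)$, and we call $(\theta_t)$ the *schedule*. Let
$$
\kappa=\min_{0\ne M\in\mathcal M}\frac{\|M\|_F^2}{\|M\|_2^2}.
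$$
Thus $\|U(a)\|_2\le\|a\|/\sqrt\kappa$ and $\kappa\le\min(p,d)$.

The space $\mathcal M$ and a set of *admissible* schedules are fixed before the input is drawn. We distinguish three cases.

- **(a) Exogenous.** There is one admissible schedule. By conditioning, this covers random schedules independent of the input.
- **(b) Switched.** Admissible schedules take values in a fixed set of $s\le d$ points.
- **(c) Free.** There is no restriction on the values beyond Assumption 1.

In (b) and (c), the realized schedule may depend on the input and the noise in any way. Set $h=1$ in cases (a) and (b), and $h=r$ in case (c).

*Assumption 1:* Let $\beta\ge2$ be an integer and $\ell=\lceil10\beta\log N\rceil$. The system starts at time $-\ell$ with $\|x(-\ell)\|\le N$, and the inputs are i.i.d. $\mathcal N(0,I)$. With $\Psi(t,k)=A_{t-1}\cdots A_k$, every admissible schedule satisfies
$$
\|M_t\|_2\le\beta,\qquad \|\Psi(t,k)\|_2\le\beta e^{-(t-k)/\beta},\qquad
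\sum_{k=t-\beta}^{t-1}\Psi(t,k+1)B_kB_k^\top\Psi(t,k+1)^\top\succeq\beta^{-1}I,
$$
the last condition for $t\ge0$. In particular, $n\le\beta n_u$.

*Assumption 2:* The vectors $\theta_0,\dots,\theta_{N-1}$ span $\mathbb R^r$. For given $\nu\ge1$ and $\gamma\in(0,1]$, the normalized schedule $v_t=(\sum_k\theta_k\theta_k^\top)^{-1/2}\theta_t$ satisfies
$$
\|v_t\|^2\le\mu:=\nu r/N\quad\text{for all }t, \tag{2}
$$
$$
\sum_t(v_t^\top W\varphi_t)^2\ge\gamma\|W\|_F^2\quad\text{for all }W\in\mathbb R^{r\times d}. \tag{3}
$$

Condition (2) bounds the leverage of each sample, whose average is $r/N$. Condition (3) is the persistence of excitation that least squares would need if the schedule were measured. It is automatic in case (a), by Corollary 1.

**Notations.** Unless indicated, time sums run over $0,\dots,N-1$, where $N\ge3$. Let $\omega=\beta\nu\gamma^{-1}\log N$. We work under the conditions
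$$
\kappa\ge\omega^{C}rh^3,\qquad N\ge\omega^{C}r^2h^3\,\frac{pd}{\kappa},\qquad \sup_t\|w(t)\|\le\frac{\omega^{-C}}{\sqrt{rh}}, \tag{4}
$$
where $C$ is a large absolute constant. They imply $N\ge\max(p,d)$. We write $a\lesssim b$ if $a\le\omega^{C'}b$ for an absolute constant $C'$ that does not depend on $C$. We write $a\ll b$ if $a\le\omega^{-C''}b$, where $C''$ can be made as large as needed by increasing $C$.

For $\varphi\in\mathbb R^d$, let $F(\varphi)=[U_1\varphi,\dots,U_r\varphi]$. Then $F(\varphi)a=U(a)\varphi$ and $\|F(\varphi)\|_2\le\|\varphi\|/\sqrt\kappa$. The letter $\Gamma$ denotes a matrix in $\mathcal M^\perp$. The letter $G$ denotes a tuple $(G_1,\dots,G_r)$ of such matrices, with $G(c)=\sum_jc_jG_j$ and $\|G\|^2=\sum_j\|G_j\|_F^2$.

### A. Identification method

Identify a sequence $X=(X_t)$ of $p\times d$ matrices with the $pd\times N$ matrix whose columns are the vectorized $X_t$. The true sequence $M=(M_t)$ has rank $r$. Given $\varepsilon\ge0$ with $\sum_t\|e_t\|^2\le N\varepsilon^2$, we solve
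$$
\min_X\ \|X\|_*\quad\text{s.t.}\quad\sum_t\|z_t-X_t\varphi_t\|^2\le N\varepsilon^2, \tag{5}
$$
where $\|\cdot\|_*$ is the nuclear norm.

If $\mathcal M$ were known, a left inverse of $F(\varphi_t)$ would decode $\theta_t$ from $z_t$. The first lemma says that (5) succeeds if there are left inverses that respond weakly to $\mathcal M^\perp$. They are used only in the analysis, where they supply an approximate dual certificate in the spirit of [16].

*Lemma 1:* Assume (2)–(4). Suppose there are matrices $L_t\in\mathbb R^{p\times r}$ with $L_t^\top F(\varphi_t)=I_r$, and a number $\eta\ll h^{-1/2}$, such that for all $\xi\in\mathbb R^d$, all sets $S$ of times, and all $\Gamma$ and $G$,
$$
\|L_t\|_2+\|F(\varphi_t)\|_2\lesssim1,\qquad \sum_{t\in S}(\xi^\top\varphi_t)^2\lesssim h(|S|+d)\|\xi\|^2, \tag{6}
$$
$$
\sum_t(v_t^\top L_t^\top\Gamma\varphi_t)^2\le\eta^2\|\Gamma\|_F^2, \tag{7}
$$
$$
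\sum_t|v_t^\top L_t^\top G(v_t)\varphi_t|\le\eta\|G\|, \tag{8}
$$
$$
\sum_t\|L_t^\top G(v_t)\varphi_t\|^2\le\eta^2\|G\|^2. \tag{9}
$$
Then every solution $\hat M$ of (5) satisfies $\frac1N\sum_t\|\hat M_t-M_t\|_F\lesssim\sqrt{rh}\,\varepsilon$.

*Proof:* Put $\Delta=\hat M-M$ and $f_t=\Delta_t\varphi_t$. Both $\hat M$ and $M$ are feasible, so $R:=(\sum_t\|f_t\|^2)^{1/2}\le2\sqrt N\varepsilon$. Since $\sum_tv_tv_t^\top=I$, there is an orthogonal decomposition
$$
\Delta_t=U(a_t)+G(v_t)+H_t,\qquad H_t\in\mathcal M^\perp,\qquad \sum_tH_t\otimes v_t=0,
$$
with $\sum_t\|G(v_t)\|_F^2=\|G\|^2$. Set $y_t=G(v_t)\varphi_t$. Applying $L_t^\top$ to $f_t$ gives
$$
a_t=L_t^\top(f_t-y_t-H_t\varphi_t). \tag{10}
$$

The polar factor of $M$ is the sequence $(U(v_t))$, and the row and column spaces of $H$ are orthogonal to those of $M$. The subgradient inequality for the nuclear norm [10] therefore yields
$$
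0\ge\|\hat M\|_*-\|M\|_*\ge\sum_tv_t^\top a_t+\|H\|_*.
$$
By its singular value decomposition, $H$ is a nonnegative combination, of total weight $\|H\|_*$, of sequences $(b_t\Gamma)$ with $\sum_tb_t^2=\|\Gamma\|_F=1$. So (7) gives $|\sum_tv_t^\top L_t^\top H_t\varphi_t|\le\eta\|H\|_*$. Insert (10), and use (8) and $\sum_t\|v_t\|^2=r$. This gives
$$
\|H\|_*\lesssim\sqrt r\,R+\eta\|G\|. \tag{11}
$$

To bound $G$, we use a norm that discounts a few exceptional samples. For a sequence of vectors $(y'_t)$, let
$$
\|y'\|_\flat=\max\Big\{\sum_tg_t\|y'_t\|:\ \sum_tg_t^2\le1,\ 0\le g_t\le d^{-1/2}\Big\}.
$$
It is at most the Euclidean norm and at least $N^{-1/2}\sum_t\|y'_t\|$.

For a sequence $(b_t\Gamma)$ as above, $\sum_tg_t|b_t|\|\Gamma\varphi_t\|\le(\sum_tg_t^2\|\Gamma\varphi_t\|^2)^{1/2}$. The last sum is at most the average of the $d$ largest values of $\|\Gamma\varphi_t\|^2$. By (6), applied to each row of $\Gamma$, this average is $\lesssim h$. Hence
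$$
\|(H_t\varphi_t)\|_\flat\lesssim\sqrt h\,\|H\|_*. \tag{12}
$$

Applying (3) row by row gives $Y^2:=\sum_t\|y_t\|^2\ge\gamma\|G\|^2$. Let $S$ index the $d$ largest $\|y_t\|$. By (2), (6) and (4),
$$
\sum_{t\in S}\|y_t\|^2\le\mu\sum_j\sum_{t\in S}\|G_j\varphi_t\|^2\lesssim\mu hd\|G\|^2\ll\gamma\|G\|^2.
$$
If $Y>0$, the weights $g_t=\|y_t\|/Y$ off $S$, and $g_t=0$ on $S$, are allowed in the definition of $\|\cdot\|_\flat$. They show that $\|y\|_\flat\ge Y/2\ge\sqrt\gamma\|G\|/2$.

On the other hand, (10) implies
$$
y_t=(I-F(\varphi_t)L_t^\top)(f_t-H_t\varphi_t)+F(\varphi_t)L_t^\top y_t.
$$
With (9) and (12), we obtain $\|G\|\lesssim R+\sqrt h\|H\|_*+\eta\|G\|$. Since $\eta\sqrt h\ll1$, this and (11) give
$$
\|H\|_*\lesssim\sqrt r\,R,\qquad\|G\|\lesssim\sqrt{rh}\,R.
$$
Finally, (9), (10) and (12) give $\|a\|_\flat\lesssim\sqrt{rh}\,R$. Therefore $\sum_t\|\Delta_t\|_F\lesssim\sqrt N\sqrt{rh}\,R$. ■

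### B. An unbiased decoder for the schedule

The pseudoinverse of $F(\varphi_t)$ is not a suitable $L_t$. The covariance of the state changes with the schedule, and this biases the response to $\mathcal M^\perp$. We construct a left inverse without that bias.

We use Gaussian concentration for Lipschitz functions [17] and Pisier's inequality [18, Thm. 2.2]. The latter states that, for a centered Gaussian vector $\varphi$, an independent copy $\varphi'$, a locally Lipschitz integrable map $f$ and $q\ge1$,
$$
\|f(\varphi)-\mathbb Ef\|_{L^q}\le\frac\pi2\|Df(\varphi)\varphi'\|_{L^q}.
$$
If the covariance has norm $\lesssim1$, it follows that
$$
\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt q\,\big\|\|Df\|_F\big\|_{L^q}. \tag{13}
$$

*Lemma 2:* Let $\varphi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_2+\|\Sigma^{-1}\|_2\lesssim1$. Let $q\ge2$ and $r+q\ll\kappa$. There is a matrix $L=L(\varphi)\in\mathbb R^{p\times r}$ with the following properties.

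(i) With probability at least $1-2e^{-q}$, we have $L^\top F(\varphi)=I_r$ and $\|L\|_2+\|F(\varphi)\|_2\lesssim1$.

(ii) For all fixed $b\in\mathbb R^r$ and $\Gamma\in\mathcal M^\perp$,
$$
\|b^\top L^\top\Gamma\varphi\|_{L^q}\lesssim\frac q{\sqrt\kappa}\|b\|\,\|\Gamma\|_F .
$$

*Proof:* Write $F=F(\varphi)$ and $\psi=\Sigma^{-1}\varphi$. Let $\underline\sigma^2$ and $\bar\sigma^2$ be the extreme eigenvalues of $\Sigma$.

For a unit vector $a$, the variable $\|U(a)\varphi\|$ has root mean square in $[\underline\sigma,\bar\sigma]$. It is a $\bar\sigma/\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Apply concentration on a net of the unit sphere of mesh $\underline\sigma/(20\bar\sigma)$. Since $r+q\ll\kappa$, the event $\Omega$ that all singular values of $F$ lie in $[\underline\sigma/2,2\bar\sigma]$ has probability at least $1-e^{-q}$.

Choose a cutoff $\zeta(\varphi)\in[0,1]$, piecewise linear in each of the two extreme singular values of $F$. It equals one on $\Omega$ and vanishes unless these values lie in $[\underline\sigma/4,4\bar\sigma]$. It is even, with Lipschitz constant $\lesssim\kappa^{-1/2}$.

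For $Q\in\mathbb R^{p\times d}$, let $U^*Q=(\langle U_j,Q\rangle)_j$ and define
$$
m_Q=U^*Q-F^\top Q\psi,\qquad \alpha_Q=\zeta\,(F^\top F)^{-1}m_Q,\qquad \lambda_Q=Q\psi+F\alpha_Q .
$$
These are linear in $Q$. The map $\lambda_Q$ is odd in $\varphi$, and $F^\top\lambda_Q=U^*Q$ on $\Omega$. Put
$$
|Q|=\max\{\|Q\|_2,\ \|Q\|_F/\sqrt\kappa\},\qquad k_Q=|Q|+\|Q\psi\|/\sqrt\kappa .
$$
Concentration gives $\|k_Q\|_{L^{2q}}\lesssim|Q|$.

On the support of $\zeta$, we have $\|m_Q\|\lesssim\sqrt\kappa\,k_Q$. Also, the derivative of $m_Q$ in a unit direction $\xi$ is $-F(\xi)^\top Q\psi-F^\top Q\Sigma^{-1}\xi$, of norm $\lesssim k_Q$. The derivative of $\zeta(F^\top F)^{-1}$ has norm $\lesssim\kappa^{-1/2}$. Since $D\lambda_Q=Q\Sigma^{-1}+U(\alpha_Q)+FD\alpha_Q$, we get almost everywhere
$$
\|\alpha_Q\|+\|\lambda_Q\|\lesssim\sqrt\kappa\,k_Q,\qquad\|D\alpha_Q\|_2+\|D\lambda_Q\|_2\lesssim k_Q. \tag{14}
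$$
The $j$th entry of $m_Q$ is a centered Gaussian quadratic form with variance $\lesssim\|U_j^\top Q\|_F^2\le|Q|^2$. Hence $\mathbb E\|\alpha_Q\|^2\lesssim r|Q|^2$.

Now $\mathbb E[\lambda_Q\varphi^\top]=Q+\mathcal E(Q)$, where $\mathcal E(Q)=\mathbb E[F\alpha_Q\varphi^\top]$. We show that $\mathcal E$ is a contraction for $|\cdot|$. For any matrix $Z$, the Cauchy–Schwarz inequality gives
$$
\langle Z,\mathcal E(Q)\rangle=\mathbb E[(F\alpha_Q)^\top Z\varphi]\lesssim\sqrt r\,|Q|\,\|Z\|_F .
$$
For unit vectors $\xi\in\mathbb R^p$ and $\xi'\in\mathbb R^d$, Gaussian integration by parts gives
$$
\xi^\top\mathcal E(Q)\xi'=\mathbb E[\xi^\top U(\alpha_Q)\Sigma\xi']+\mathbb E[(F^\top\xi)^\top D\alpha_Q\,\Sigma\xi'].
$$
Both terms are $\lesssim\sqrt{r/\kappa}\,|Q|$. For the second, use (14) and $\mathbb E\|F^\top\xi\|^2\lesssim\sum_j\|U_j^\top\xi\|^2\le r/\kappa$. Thus $|\mathcal E(Q)|\lesssim\sqrt{r/\kappa}\,|Q|\ll|Q|$.

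Let $P$ be the orthogonal projection onto $\mathcal M^\perp$. The definition of $\kappa$ gives $|PQ|\le2|Q|$, so $P\mathcal E$ has norm at most $1/2$. Define
$$
Q_b=(I+P\mathcal E)^{-1}U(b),\qquad Lb=\lambda_{Q_b}.
$$
Then
$$
|Q_b|\le2\|b\|/\sqrt\kappa,\qquad U^*Q_b=b,\qquad P(Q_b+\mathcal E(Q_b))=0. \tag{15}
$$
The middle identity gives $F^\top L=I_r$ on $\Omega$. The net argument used above also gives $\sup_{\|b\|=1}\|Q_b\psi\|\lesssim1$ with probability at least $1-e^{-q}$. With (14), this proves (i).

For (ii), take $Q=Q_b$ and $f=\lambda_Q^\top\Gamma\varphi$. The last identity in (15) says that $\mathbb Ef=0$. The gradient of $f$ is $\Gamma^\top\lambda_Q+(D\lambda_Q)^\top\Gamma\varphi$. Its first term is odd, hence centered, so (13) and (14) bound its $L^q$ norm by $\lesssim\sqrt q\,|Q|\|\Gamma\|_F$. Hölder's inequality gives the same bound for the second term. Applying (13) to $f$ completes the proof. ■

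### C. Recovery from one trajectory in the presence of noise

Lemma 2 concerns one sample and one fixed test matrix. We need all test matrices and all schedules at once. The next lemma makes this passage by Gaussian smoothing and change of measure, a device used for random quadratic forms in [19].

*Lemma 3:* For each $t$, let $\mathcal O_t$ be a finite set of options. For $o\in\mathcal O_t$, let $Z_{t,o}$ and $Y_{t,o}$ be linear maps on a common Euclidean space. Suppose that $Y_{t,o}$ is deterministic, that $Z_{t,o}$ depends only on $u(t-\ell),\dots,u(t)$, and that for every fixed $\xi$ and $t$,
$$
\mathbb P\big(\exists o\in\mathcal O_t:\ \|Z_{t,o}\xi\|>\|Y_{t,o}\xi\|\big)\le1/N. \tag{16}
$$
Then the following holds with probability at least $1-\delta$. For every unit $\xi$ and every choice of options $o_t$, there is a set $S$ with $|S|\lesssim1+\log(1/\delta)$ such that
$$
\sum_{t\notin S}\big(\|Z_{t,o_t}\xi\|-\|Y_{t,o_t}\xi\|\big)_+^2\lesssim\rho^2,\qquad \rho:=\max_t\big(\|Z_{t,o_t}\|_F+\|Y_{t,o_t}\|_F\big).
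$$

*Proof:* Let $I_t(\xi)$ indicate the event in (16), and put $m=\ell+1$. Within a residue class $\mathcal C$ modulo $m$ these indicators are independent, so $\mathbb E\exp\sum_{t\in\mathcal C}I_t(\xi)\le e^2$.

Let $g$ be an auxiliary standard Gaussian vector. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$
\log\mathbb E_g\exp\sum_{t\in\mathcal C}I_t(g/\sqrt k)\le\Lambda:=2+\log(mN/\delta)
$$
for all classes and all $k=1,\dots,N$. Recall the entropy inequality $\mathbb E_{\pi'}f\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^f$. For every unit $\xi$, it gives
$$
\mathbb E_g\sum_{t\in\mathcal C}I_t(\xi+g/\sqrt k)\le k/2+\Lambda .
$$

Put $f_t=\|Z_{t,o_t}\xi\|-\|Y_{t,o_t}\xi\|$. With $g$-probability at least $1/2$, we have $\|Z_{t,o_t}g\|+\|Y_{t,o_t}g\|\le2\rho$. So if $f_t>2\rho/\sqrt k$, then $\mathbb E_gI_t(\xi+g/\sqrt k)\ge1/2$. At most $m(k+2\Lambda)$ times can therefore satisfy $f_t>2\rho/\sqrt k$.

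Let $S$ index the $\lceil m(1+2\Lambda)\rceil$ largest $f_t$, or all times if there are fewer. The $i$th largest remaining value is at most $2\rho/\sqrt{\lceil i/m\rceil}$. The squares of these bounds sum to at most $4m\rho^2(1+\log N)$. ■

*Theorem 1:* There is an absolute constant $C$ with the following property. Let Assumption 1 and the first two conditions in (4) hold. With probability at least $1-1/N$ over the input, simultaneously for all admissible schedules and all noise sequences such that

- $w$ satisfies the third condition in (4) and $\sum_t\|e_t\|^2\le N\varepsilon^2$, and
- the record satisfies Assumption 2,

every solution $\hat M$ of (5) obeys
$$
\frac1N\sum_t\|\hat M_t-M_t\|_F\le\omega^C\sqrt{rh}\;\varepsilon. \tag{17}
$$
In particular, for noise-free data and $\varepsilon=0$, the solution is unique and $\hat M_t=M_t$ for every $t$.

*Proof:* We verify the hypotheses of Lemma 1.

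*Step 1: Gaussian surrogates.* A *window* at time $t$ is the restriction of an admissible schedule to $t-\ell,\dots,t-1$. For a fixed window, define
$$
\varphi_t^\circ=\begin{bmatrix}\sum_{k=t-\ell}^{t-1}\Psi(t,k+1)B_ku(k)\\u(t)\end{bmatrix}.
$$
This vector is Gaussian and depends only on $u(t-\ell),\dots,u(t)$. Its covariance lies between $\beta^{-1}I$ and $2\beta^5I$.

An *option* at time $t$ is a window together with a vector $c$ in the unit ball, which will represent $v_t/\sqrt\mu$. We choose the options as follows.

- In case (a), there is just one.
- In case (b), first fix the numbers of visits to the $s$ points during the record. There are at most $(N+1)^d$ such count vectors, and each determines $v_t$ as a function of $\theta_t$. For each count vector there are at most $s^{\ell+1}$ options.
- In case (c), take an $N^{-10}$-net of the windows, consisting of windows, and an $N^{-10}$-net of the unit ball. Since $\|\theta_k\|\le\beta\sqrt d$, the logarithm of the number of options is $\lesssim r$.

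We can thus choose $q\ge2$ with $q\lesssim h$ such that $e^{-q}N^4$ times the number of windows or options at any time is at most one.

Let $L_t^\circ$ be the matrix of Lemma 2 for $\varphi_t^\circ$. With probability $1-O(N^{-3})$, Lemma 2(i) and the bound $\|\varphi^\circ_t\|^2\lesssim d$ hold for all times and all chosen windows, and $\|u(t)\|\le N$ at all times. We work on this event.

For the realized schedule, select at each time the option that matches it, up to $N^{-10}$ in case (c). Stability gives $\|x(t)\|\lesssim N$. The state at time $t-\ell$ therefore contributes $\lesssim N^{-9}$ to $x(t)$. So does the rounding of the window, by telescoping the products $\Psi$. Hence
$$
\max_t\|\varphi_t-\varphi_t^\circ\|\le\delta_0,\qquad\text{where}\quad\delta_0\lesssim\sup_t\|w(t)\|+N^{-9}\ll(rh)^{-1/2}. \tag{18}
$$

*Step 2: Estimates for the surrogates.* Let $K\lesssim1$ be a sufficiently large factor. Apply Lemma 3 with $Z\xi=\xi^\top\varphi_t^\circ$, $Y=K\sqrt h\,I_d$ and $\delta=N^{-3}$. This application involves only the windows. Here $\rho^2\lesssim hd$. There are $\lesssim1$ exceptional times, and each contributes $\lesssim d$. This proves the second bound in (6) for $\varphi^\circ$.

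Apply Lemma 3 three more times, with the following data and with $D=h^2pd/\kappa$.

| $\xi$ | $Z\xi$ | $Y\xi$ | bound on $\rho^2$ |
|---|---|---|---|
| $\Gamma$ | $c^\top L_t^{\circ\top}\Gamma\varphi_t^\circ$ | $Kh\kappa^{-1/2}\,\Gamma$ | $\lesssim D$ |
| $G$ | $c^\top L_t^{\circ\top}G(c)\varphi_t^\circ$ | $Kh\kappa^{-1/2}\,G(c)$ | $\lesssim D$ |
| $G$ | $L_t^{\circ\top}G(c)\varphi_t^\circ$ | $Kh(r/\kappa)^{1/2}\,G(c)$ | $\lesssim rD$ |

Condition (16) follows from Lemma 2(ii), Markov's inequality and a union bound over the options. For the last row, first combine the $r$ coordinates by Minkowski's inequality. The bounds on $\rho^2$ use $\dim\mathcal M^\perp\le pd$ and $d\le pd/\kappa$.

Take $\delta=N^{-3}(N+1)^{-d}$, which permits a union bound over the count vectors. The exceptional sets then have size $\lesssim d$. By (6) for $\varphi^\circ$, such a set contributes $\lesssim hd\le D$ to $\sum_t\|Z\xi\|^2$ for unit $\xi$, in each of the three rows.

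Replacing $c$ by $v_t/\sqrt\mu$ changes each $\|Z\xi\|$ and $\|Y\xi\|$ by $\lesssim N^{-9}$, which is also absorbed by $D$. Using $\sum_t\|G(v_t)\|_F^2=\|G\|^2$, we obtain
$$
\sum_t(v_t^\top L_t^{\circ\top}\Gamma\varphi_t^\circ)^2\lesssim(\mu Nh^2/\kappa+\mu D)\|\Gamma\|_F^2,
$$
$$
\sum_t(v_t^\top L_t^{\circ\top}G(v_t)\varphi_t^\circ)^2\lesssim(\mu h^2/\kappa+\mu^2D)\|G\|^2,
$$
$$
\sum_t\|L_t^{\circ\top}G(v_t)\varphi_t^\circ\|^2\lesssim(rh^2/\kappa+\mu rD)\|G\|^2 .
$$
Apply Cauchy–Schwarz over the $N$ times to the middle line, and recall that $\mu N\lesssim r$. Then (7)–(9) hold for the surrogates with a constant $\eta_0$ satisfying
$$
\eta_0^2\lesssim h^2\Big(\frac r\kappa+\frac{r^2pd}{N\kappa}\Big)\ll\frac1h .
$$
The total failure probability is $O(N^{-3})$, which is less than $1/N$.

*Step 3: The actual record.* We have $F(\varphi_t)^\top L_t^\circ=I+E_t$ with $\|E_t\|_2\lesssim\delta_0/\sqrt\kappa\ll1$. Put $L_t=L_t^\circ(I+E_t)^{-1}$. Then $L_t^\top F(\varphi_t)=I$, and (6) follows from (18). Moreover,
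$$
\|L_t^\top\Gamma\varphi_t-L_t^{\circ\top}\Gamma\varphi_t^\circ\|\lesssim\delta_0\big(\|\Gamma\|_F+\|\Gamma\varphi_t^\circ\|/\sqrt\kappa\big).
$$
By (6) for $\varphi^\circ$, taken over all times,
$$
\sum_t\|\Gamma\varphi_t^\circ\|^2\lesssim hN\|\Gamma\|_F^2,\qquad\sum_t\|G(v_t)\varphi_t^\circ\|^2\lesssim rh\|G\|^2 .
$$
Since $rh\le\kappa$, passing to the actual record adds $\lesssim\sqrt r\,\delta_0$ to the constants in (7) and (8), and $\lesssim\delta_0$ to the one in (9). By (18), the resulting $\eta$ is still $\ll h^{-1/2}$. Lemma 1 gives (17). ■

For an exogenous schedule, no assumption on the realized regressors is needed.

*Corollary 1:* In case (a), take $\gamma=1/(16\beta)$. Theorem 1 then holds with probability at least $1-2/N$ with (3) deleted from Assumption 2.

*Proof:* Let $T_t=(v_tv_t^\top)\otimes(\varphi_t^\circ\varphi_t^{\circ\top})$ if $\|\varphi_t^\circ\|^2\le Kd$, and $T_t=0$ otherwise. For a sufficiently large $K\lesssim1$, the Cauchy–Schwarz and Markov inequalities show that this truncation retains at least half of the covariance bound $\beta^{-1}I$. Thus $\sum_t\mathbb ET_t\succeq I/(2\beta)$. Also $\|T_t\|_2\lesssim\mu d$ and $\|\sum_t\mathbb ET_t^2\|_2\lesssim\mu d$.

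The matrix Bernstein inequality [20] concerns independent centered symmetric matrices of order $k$, with norms at most $b$ and total variance of norm at most $V$. It bounds the probability that their sum exceeds $\tau$ in norm by $2k\exp(-\tau^2/(2V+2b\tau/3))$. Apply it in each residue class modulo $\ell+1$. Since $\mu d\ll1$, we get $\sum_tT_t\succeq I/(4\beta)$ with probability at least $1-1/N$. By (18),
$$
\Big(\sum_t(v_t^\top W\varphi_t)^2\Big)^{1/2}\ge\Big(\frac1{2\sqrt\beta}-\delta_0\Big)\|W\|_F\ge\frac{\|W\|_F}{4\sqrt\beta}.\qquad ■
$$

We now specialize to the switched model of [1].

*Corollary 2:* Consider a noise-free system that switches among $s$ linearly independent matrices and satisfies Assumption 1. Let $\kappa$ be the least stable rank in their span, and suppose that $\kappa\ge\omega^Cs$ and $N\ge\omega^Cs^2pd/\kappa$. With probability at least $1-1/N$, program (5) with $\varepsilon=0$ returns all submodels and the whole switching signal $\sigma$, for every admissible $\sigma$ such that each mode $i$ is visited $N_i\ge N/(\nu s)$ times and
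$$
\frac1{N_i}\sum_{\sigma(t)=i}\varphi_t\varphi_t^\top\succeq\gamma I .
$$

*Proof:* Here $r=s\le\kappa\le d$. Up to a common orthogonal transformation, $v_t$ is the coordinate vector of index $\sigma(t)$ divided by $\sqrt{N_{\sigma(t)}}$. The two conditions on $\sigma$ are therefore (2) and (3). ■

### D. Implementation aspects

Problem (5) is a semidefinite program [10]. One minimizes $(\operatorname{tr}W_1+\operatorname{tr}W_2)/2$ subject to the data constraint and
$$
\begin{bmatrix}W_1&X\\X^\top&W_2\end{bmatrix}\succeq0 .
$$
This block matrix has order $pd+N$, whatever the number of distinct matrices visited. The only parameter is the noise bound $\varepsilon$. Neither $r$ nor any constant in the assumptions has to be known.

In the noise-free setting of Theorem 1, the rank of $\hat M$ is $r$ and its column space is $\mathcal M$. Coordinates in any basis of that space give the schedule. The choice of basis is the usual ambiguity of an affine LPV parametrization. If the schedule is a function of $\varphi_t$, its values along the record are now available, and fitting that function is an ordinary regression.

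## III. Example and lower bound

Let $n=n_u=n_y$ be large, so that $p=d=2n$. Let $\bar M$ be the system with $A=D=0$ and $B=C=I$. For $r\le2n+1$, let $\mathcal M$ be spanned by $\bar M$ and independent standard Gaussian matrices $R_1,\dots,R_{r-1}$.

Two standard net estimates [17] hold with high probability. First, $\|\sum_ja_jR_j\|_2=O(\sqrt n)$ uniformly over unit vectors $a$. Second, the Gram matrix of $\bar M/\sqrt{2n}$ and the $R_j/(2n)$ is within $1/2$ of the identity. Consequently $\kappa\ge c_0n$ for an absolute constant $c_0>0$.

Every schedule with $\|M_t-\bar M\|_2\le1/4$ satisfies Assumption 1 with $\beta=2$. Suppose $\nu$ and $1/\gamma$ are bounded. Up to logarithmic factors, Theorem 1 then tolerates $n$ hidden parameters in cases (a) and (b), using $r^2n$ samples. In case (c), it tolerates $n^{1/4}$ hidden parameters, using $r^5n$ samples.

The same example shows that the first of these ranges cannot be extended.

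*Proposition 1:* There are an absolute constant $c_1>0$ and, for arbitrarily large $r$, a noise-free system with a random exogenous schedule, such that:

- $\kappa\ge c_1r$, and Assumption 1 holds with $\beta=2$;
- (2) holds with $\nu=16$, with high probability, once $N$ exceeds a constant multiple of $r\log r$;
- for every $N$ and $t$, any estimator recovers $M_t$ exactly with probability zero, even if it is given $\mathcal M$.

*Proof:* Take $r=p+1$ above, and write $\bar M=U(\bar\theta)$. Draw the $\theta_t$ independently and uniformly from the ball of radius $\sqrt\kappa/4$ around $\bar\theta$. This gives the first claim.

The second moment matrix is $\Sigma_\theta=\bar\theta\bar\theta^\top+\kappa I/(16(r+2))$, so $\theta_t^\top\Sigma_\theta^{-1}\theta_t\le2(r+3)$. By the matrix Bernstein inequality, the empirical second moment is at least $\Sigma_\theta/2$ with high probability. Hence $\|v_t\|^2\le4(r+3)/N\le16r/N$.

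Finally, condition on the input and on all scheduling values except $\theta_t$. This fixes $\varphi_t$, and the record then depends on $\theta_t$ only through $F(\varphi_t)\theta_t\in\mathbb R^p$. Given this vector, $\theta_t$ is almost surely uniform on a slice of the ball of dimension at least $r-p=1$. That law has no atoms. ■

A large number of outputs cannot by itself replace the rank condition when the schedule is unrestricted. If $M_t=\bar M+\vartheta_t\,bc^\top$, then for almost any other $c'$, the schedule $\vartheta_tc^\top\varphi_t/(c'^\top\varphi_t)$ explains the same record with $bc'^\top$ in place of $bc^\top$.

## IV. Conclusion

For uniformly stable and reachable MIMO systems with measured state and white Gaussian input, a large stable rank makes a sensor for the scheduling signal unnecessary. Under the excitation and leverage conditions of Assumption 2, one convex program recovers the system matrix at every instant, even when the schedule depends on the state and never repeats. For exogenous schedules and fixed conditioning constants, the stable rank required is optimal up to logarithmic factors.

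The constant $C$ has not been optimized, so the theorem concerns systems with many channels. Condition (3) forces $N\ge rd$, which leaves a factor $r$ in the record length open even when $\kappa$ is of order $p$. We do not claim that the exponents for free schedules are sharp. An unmeasured state, and parameter variations confined to a few channels, are not covered.
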